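# Universal compressed sensing by cascaded spread spectrum and application to Fresnel propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puy, Vandergheynst, Gribonval and Wiaux showed that one random modulation makes compressed sensing universal when all entries of the sensing basis have the same magnitude. We ask whether other sensing bases become universal when the signal passes through them repeatedly, with a fresh modulation each time, and how many passes this takes. Firstly, we view the modulus-coherence as a transition probability of a Markov chain. We prove that, after a polylogarithmic slowdown, this chain controls the coherence of any cascade of unitary matrices and Steinhaus modulations. Secondly, we prove a converse valid for every decoder. Together these results determine, for every sensing basis and up to logarithmic factors, the number of passes needed for universality. We also show that the slowdown cannot be removed and that Rademacher modulations can fail at every depth. Finally, we obtain the number of measurements for random phase screens separated by Fresnel propagation.

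## 1 Introduction

We begin with the spread spectrum technique and its modulus-coherence. We then pose the question of repeated modulation and summarize our answer.

### 1.1 Spread spectrum basics

Let $x=\Psi\alpha\in\mathbb C^N$, where $N\ge3$, $\Psi$ is unitary and $\alpha$ is $s$-sparse. The technique of [1] measures $m$ random coordinates of $\Phi^*Cx$. Here $\Phi$ is an orthonormal sensing basis, and $C$ is diagonal with independent entries, uniform on $\{\pm1\}$ (Rademacher) or on the unit circle (Steinhaus). The analysis rests on the *modulus-coherence*
$$\beta(\Phi,\Psi)=\max_{i,j}\Big(\sum_a|\phi_{ai}|^2|\psi_{aj}|^2\Big)^{1/2}.$$
Write $\mu(A)=\max_{i,j}|A_{ij}|$. By [1, Lemma 1], with probability at least $1-\epsilon$,
$$\mu(\Phi^*C\Psi)\le\beta(\Phi,\Psi)\sqrt{2\log(2N^2/\epsilon)}.\tag{1}$$
Hence $O(N\beta^2s\log^5N)$ measurements suffice. If $\Phi$ is flat, meaning that all its entries have magnitude $N^{-1/2}$, then $N\beta^2=1$ for every $\Psi$ and the scheme is universal.

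### 1.2 Non-flat sensing bases and cascades

Many devices are far from flat. A layer of two-port couplers, or free propagation over a short distance, sends each input to a small part of the outputs. Such a device can, however, be used several times.

A *cascade* with deterministic unitary stages $U_1,\dots,U_L$ is the random matrix
$$V_L=U_LC_L\cdots U_1C_1,$$
where the $C_l$ are independent Steinhaus modulations. We put $A=V_L\Psi$. The measurement matrix is $\tilde A=\sqrt{N/m}\,A_\Omega$, where $\Omega$ lists $m$ row indices drawn independently and uniformly. The scheme of [1] is the case $L=1$, $U_1=\Phi^*$.

For a unitary matrix $U$, let $P_U$ be the doubly stochastic matrix with entries $|U_{ia}|^2$. Then $\beta^2(\Phi,\Psi)$ is the largest entry of $P_{\Phi^*}P_\Psi$. We therefore define the *modulus-coherence of a block* of consecutive stages $U_p,\dots,U_q$ as the square root of the largest entry of $P_{U_q}\cdots P_{U_p}$. When all stages equal $\Phi^*$, we write
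$$P=P_{\Phi^*},\qquad \beta_t^2=\max_{i,a}\,(P^t)_{ia}.$$
The sequence $\beta_t$ is non-increasing and at least $N^{-1/2}$, and $\beta_1=\max_\Psi\beta(\Phi,\Psi)$.

It is easy to see that $\mathbb E|A_{ij}|^2\le\beta_L^2$. The coherence, however, is a maximum over $N^2$ entries, each a polynomial of degree $L$ in the modulations. Iterating the argument behind (1) loses a factor of order $\sqrt{\log N}$ at every stage. We need a bound with no such loss.

### 1.3 Main contributions and organization

In Section 2 we prove that, for every $\Phi$, $\Psi$ and $t$,
$$L\gtrsim t\log^4N\quad\Longrightarrow\quad\mu(A)\lesssim\beta_t\sqrt{\log N}\quad\text{with high probability}.$$
The same holds for arbitrary, unequal stages. We also prove a converse. If $m^\star$ is the number of measurements needed for stable recovery in the worst sparsity basis, then for $L\ge K\log^4N$,
$$N\min\{1,\,s\beta^2_{KL\log N}\}\ \lesssim\ m^\star\ \lesssim\ Ns\,\beta^2_{L/(K\log^4N)}\log^5N.$$
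Here $K$ and the implied constants are universal, and indices are rounded. The performance of a cascade can thus be read from the magnitudes of the entries of $\Phi$.

Section 3 shows that two features of (1) are lost in a cascade: Rademacher modulations may fail, and one cannot take $t=L$. Section 4 treats Fresnel propagation, and Section 5 concludes.

## 2 Compressed sensing by cascaded spread spectrum

We first quote the recovery result that we need. We then bound the coherence of a cascade, derive sufficient and necessary sampling conditions, and characterize universality. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $[X,Y]=XY-YX$.

### 2.1 Recovery from a subsampled unitary matrix

**Theorem 1** ([2, Theorem 4.4]; see also [1, Theorems 1 and 2]). *There are universal constants $K_0,D,E>0$ with the following property. If $A$ is a fixed unitary matrix and $m\ge K_0N\mu(A)^2s\log^4N$, then the following holds with probability at least $1-1/N$. For all $\alpha,y,\nu$ with $\|y-\tilde A\alpha\|\le\nu$, every minimizer $\alpha^\star$ of $\|\alpha'\|_1$ subject to $\|y-\tilde A\alpha'\|\le\nu$ satisfies*
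$$\|\alpha-\alpha^\star\|\le Ds^{-1/2}\min_{\alpha'\ s\text{-sparse}}\|\alpha-\alpha'\|_1+E\nu.\tag{2}$$

We call this event *stable recovery of order $s$*. It includes exact recovery of all $s$-sparse vectors from noiseless data.

### 2.2 Effect of a cascade on the mutual coherence

Our main result extends (1) to cascades.

**Theorem 2.** *Let $k\ge1$ be an integer. Suppose that $U_1,\dots,U_L$ can be cut into at least $20k^3\log N$ consecutive blocks, each of modulus-coherence at most $\beta$. Then, for every unitary $\Psi$ and all $i,j$,*
$$\mathbb E|A_{ij}|^{2k}\le(8k\beta^2)^k.\tag{3}$$
*In particular, if $k=\lceil\log(N^2/\epsilon)\rceil$ with $\epsilon\in(0,1)$, then $\mu(A)\le5\beta\sqrt k$ with probability at least $1-\epsilon$.*

The moment in (3) is a transition probability of a Markov chain of $k$ interacting particles. We will show that this chain spreads whenever the one-particle chain does. The comparison uses the *loss*
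$$\mathcal L(M,f)=\|f\|^2-\|Mf\|^2\ge0,$$
defined for a doubly stochastic matrix $M$ and a real vector $f$. If $U$ is unitary, the diagonal of $G=U\operatorname{Diag}(f)U^*$ is $P_Uf$, and $\|G\|=\|f\|$. Therefore
$$\mathcal L(P_U,f)=\sum_{a\ne b}|G_{ab}|^2.\tag{4}$$

**The $k$-particle chain.** Let $\Xi_k$ be the set of $\eta\in\mathbb Z_{\ge0}^N$ with $\sum_a\eta_a=k$. Give the homogeneous polynomials of degree $k$ in $z_1,\dots,z_N$ the orthonormal basis $b_\eta=z^\eta/\sqrt{\eta!}$, $\eta\in\Xi_k$. The formula $\Gamma(U)p(z)=p(U^{\mathsf T}z)$ defines a unitary representation, the $k$-th symmetric power of $U$. The partial derivatives satisfy
$$\partial_ab_{\xi+e_a}=\sqrt{\xi_a+1}\;b_\xi,\qquad \partial_i\,\Gamma(U)=\Gamma(U)\sum_aU_{ia}\partial_a.\tag{5}$$

Put $T_U=P_{\Gamma(U)}$. This is a doubly stochastic matrix on $\Xi_k$, equal to $P_U$ when $k=1$, and $T_U(ke_i,ke_j)=|U_{ij}|^{2k}$. For a Steinhaus modulation with diagonal $c$, we have $\Gamma(C)b_\eta=c^\eta b_\eta$, and the random variables $c^\eta$ are orthonormal. Hence $\mathbb E\,T_{UCU'}=T_UT_{U'}$ for fixed $U,U'$. By induction,
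$$\mathbb E\,T_{V_L}=T_{U_L}\cdots T_{U_1},\qquad \mathbb E|A_{ij}|^{2k}=(T_{U_L}\cdots T_{U_1}T_\Psi)(ke_i,ke_j).\tag{6}$$

For $f:\Xi_k\to\mathbb R$ and $\xi\in\Xi_{k-1}$, define
$$f_\xi=\big(f(\xi+e_a)\big)_{a\le N}\in\mathbb R^N,\qquad (Rf)(\xi)=\frac1k\sum_a(\xi_a+1)f(\xi+e_a).$$
The operator $R$ removes a uniformly chosen particle, so it maps probability vectors to probability vectors. We use the symbols $\Gamma$, $T_U$ and $R$ in every degree.

**Lemma 1.** *For every unitary $U$, we have $RT_U=T_UR$.*

*Proof.* Let $\mathcal R(X)=\frac1k\sum_a\partial_aX\partial_a^*$ and $\Gamma=\Gamma(U)$. By (5) and unitarity, $\mathcal R(\Gamma X\Gamma^*)=\Gamma\mathcal R(X)\Gamma^*$. The diagonal of $\mathcal R(X)$ is $R$ applied to the diagonal of $X$, and $\mathcal R$ maps diagonal matrices to diagonal matrices. Take $X=\operatorname{Diag}(f)$ and compare diagonals. ∎

The entries of $T_U$ involve interference and depend on the phases of $U$. The next lemma bounds the loss of $T_U$ from below using magnitudes only.

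**Lemma 2.** *For every unitary $U$ and every $f:\Xi_k\to\mathbb R$,*
$$\sum_{\xi\in\Xi_{k-1}}\mathcal L(P_U,f_\xi)\le k^2\,\mathcal L(T_U,f).$$

*Proof.* Let $\Gamma=\Gamma(U)$, $F=\operatorname{Diag}(f)$ and $G=\Gamma F\Gamma^*$. The operator $\mathcal N_i=\partial_i^*\partial_i$ is diagonal with entries $\eta_i$. We estimate
$$\Sigma=\sum_i\|[\mathcal N_i,G]\|^2=\sum_i\|[\Gamma^*\mathcal N_i\Gamma,F]\|^2$$
in two ways. Since $\|\eta-\zeta\|^2\le2k^2$ on $\Xi_k$, identity (4) gives
$$\Sigma=\sum_{\eta\ne\zeta}\|\eta-\zeta\|^2|G_{\eta\zeta}|^2\le2k^2\mathcal L(T_U,f).$$

By (5), $\Gamma^*\mathcal N_i\Gamma=\sum_{a,b}\overline{U_{ia}}U_{ib}\,\partial_a^*\partial_b$. For $a\ne b$, its entry at $(\xi+e_a,\xi+e_b)$ is $\overline{U_{ia}}U_{ib}\sqrt{(\xi_a+1)(\xi_b+1)}$. Distinct triples $(\xi,a,b)$ give distinct positions, and all other off-diagonal entries vanish. With $Q=P_U^{\mathsf T}P_U$, we obtain
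$$\Sigma=\sum_\xi\sum_{a,b}Q_{ab}(\xi_a+1)(\xi_b+1)\big(f_\xi(a)-f_\xi(b)\big)^2.\tag{7}$$
The factors $\xi_a+1$ are at least $1$, and $\sum_{a,b}Q_{ab}(g_a-g_b)^2=2\mathcal L(P_U,g)$ for real $g$. Thus $\Sigma\ge2\sum_\xi\mathcal L(P_U,f_\xi)$. ∎

We will apply Lemma 2 to each realization $V$ of a block, whereas our hypothesis concerns only the mean $\mathbb EP_V$. For a general random unitary matrix the mean says little: a uniform random permutation has a flat mean and spreads nothing. A Steinhaus cascade cannot behave in this way.

**Lemma 3.** *For every cascade $V=V_t$, of any length $t$, and every $g\in\mathbb R^N$,*
$$\mathcal L(\mathbb EP_V,g)\le2\,\mathbb E\,\mathcal L(P_V,g).$$

*Proof.* Let $G_l=V_l\operatorname{Diag}(g)V_l^*$, with $V_0=I$. We show by induction on $l$ that, for every deterministic Hermitian $Y$,
$$\operatorname{Var}\operatorname{tr}(YG_l)\le\tfrac12\,\mathbb E\|[Y,G_l]\|^2.\tag{8}$$
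The case $l=0$ is trivial. For $l\ge1$, put $G=G_{l-1}$, $Z=U_l^*YU_l$ and $Z'=C_l^*ZC_l$, and let $Z_0$ be the diagonal part of $Z$. Then $\operatorname{tr}(YG_l)=\operatorname{tr}(Z'G)$ and $\|[Y,G_l]\|=\|[Z',G]\|$.

Condition on $G$, and let $c$ be the diagonal of $C_l$. The variables $\theta_{ab}=\bar c_ac_bZ_{ab}G_{ba}$, indexed by ordered pairs $a\ne b$, are centered and pairwise orthogonal because $c$ is a Steinhaus sequence. Moreover,
$$\operatorname{tr}(Z'G)=\operatorname{tr}(Z_0G)+\sum_{a\ne b}\theta_{ab},\qquad [Z',G]_{aa}=\sum_{b:\,b\ne a}(\theta_{ab}-\theta_{ba}).$$
So the trace has conditional variance $\sigma^2=\sum_{a\ne b}|Z_{ab}G_{ba}|^2$, and the diagonal of $[Z',G]$ has conditional mean squared norm $2\sigma^2$.

The conditional mean of $[Z',G]$ is $[Z_0,G]$, whose diagonal is zero. Jensen's inequality on the off-diagonal entries gives
$$\mathbb E\big(\|[Z',G]\|^2\mid G\big)\ge2\sigma^2+\|[Z_0,G]\|^2.$$
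By the law of total variance and the induction hypothesis applied to $Z_0$,
$$\operatorname{Var}\operatorname{tr}(Z'G)=\mathbb E\sigma^2+\operatorname{Var}\operatorname{tr}(Z_0G)\le\mathbb E\sigma^2+\tfrac12\mathbb E\|[Z_0,G]\|^2\le\tfrac12\mathbb E\|[Z',G]\|^2.$$
This proves (8).

Now take $l=t$ and sum (8) over $Y=e_ie_i^*$, $1\le i\le N$. By (4),
$$\mathbb E\|P_Vg\|^2-\|\mathbb EP_Vg\|^2\le\mathbb E\,\mathcal L(P_V,g).$$
Adding $\mathbb E\,\mathcal L(P_V,g)$ to both sides finishes the proof. ∎

**Lemma 4.** *Let $V$ be a cascade of modulus-coherence at most $\beta$, with $k\beta^2\le1$, and let $\bar T=\mathbb E\,T_V$. Every $f:\Xi_k\to[0,\infty)$ satisfies*
$$\|f\|^2\le4k^2\,\mathcal L(\bar T,f)+4k\beta^2\|Rf\|^2.$$

*Proof.* Let $\bar P=\mathbb EP_V$. By (6), its entries are at most $\beta^2$. Lemma 3, Lemma 2 and Jensen's inequality give
$$\sum_\xi\mathcal L(\bar P,f_\xi)\le2k^2\,\mathbb E\,\mathcal L(T_V,f)\le2k^2\mathcal L(\bar T,f).\tag{9}$$

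The matrix $Q=\bar P^{\mathsf T}\bar P$ is doubly stochastic, has entries at most $\beta^2$, and satisfies $0\preceq Q\preceq I$. Hence, for $g=f_\xi$,
$$\|g-Qg\|^2\le\mathcal L(\bar P,g),\qquad\|Qg\|_\infty\le\beta^2\|g\|_1,\qquad\|Qg\|^2\le\beta^2\|g\|_1^2.$$
Write $g=(g-Qg)+Qg$. Using $\xi_a+1\le k$ and $\sum_a\xi_a=k-1$, we get
$$\sum_a(\xi_a+1)g_a^2\le2k\,\mathcal L(\bar P,g)+2\big(\beta^2+(k-1)\beta^4\big)\|g\|_1^2\le2k\,\mathcal L(\bar P,g)+4\beta^2\|g\|_1^2.$$
Sum over $\xi$. The left side becomes $k\|f\|^2$. On the right, use (9) and $\|f_\xi\|_1\le k(Rf)(\xi)$, and then divide by $k$. ∎

*Proof of Theorem 2.* Put $\lambda=8k\beta^2\ge1/N$. We may assume $\lambda<1$, since otherwise (3) is trivial. Let $n=\lceil8k^3\log N\rceil$, so that $2n\le20k^3\log N$. Merging adjacent blocks does not increase modulus-coherence. We may therefore assume that there are exactly $2n$ blocks, with mean matrices $\bar T_1,\dots,\bar T_{2n}$ as in Lemma 4.

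Let $f$ be a probability vector on $\Xi_k$. For $0\le r\le k$ and $0\le b\le n$, set
$$v_{b,r}=\lambda^{-r}\,\|R^{k-r}\bar T_b\cdots\bar T_1f\|^2.$$
Then $v_{b,0}=1$ and $v_{0,r}\le N^k$. For $r\ge1$ and $b<n$, apply Lemma 4 in degree $r$, bound $r$ by $k$ in its constants, and use Lemma 1. This gives
$$v_{b,r}\le4k^2(v_{b,r}-v_{b+1,r})+\tfrac12v_{b,r-1},$$
that is,
$$v_{b+1,r}\le\Big(1-\frac1{4k^2}\Big)v_{b,r}+\frac1{8k^2}\,v_{b,r-1}.$$
Thus $M_b=\max_rv_{b,r}$ satisfies $M_{b+1}\le\max\{1,(1-\frac1{8k^2})M_b\}$. By the choice of $n$, we have $M_n\le1$. In particular,
$$\|\bar T_n\cdots\bar T_1f\|^2\le\lambda^k.\tag{10}$$

Since $T_U^{\mathsf T}=T_{U^*}$, the transpose $\bar T_b^{\mathsf T}$ is the mean matrix of the block with its stages reversed and replaced by their adjoints. That block has the same modulus-coherence. So (10) also holds for $\bar T_{n+1}^{\mathsf T}\cdots\bar T_{2n}^{\mathsf T}$. Writing $\delta_\eta$ for the point mass at $\eta$, we get from (6) and the Cauchy–Schwarz inequality
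$$\mathbb E|A_{ij}|^{2k}=\big\langle\bar T_{n+1}^{\mathsf T}\cdots\bar T_{2n}^{\mathsf T}\delta_{ke_i},\ \bar T_n\cdots\bar T_1T_\Psi\delta_{ke_j}\big\rangle\le\lambda^k.$$
Finally, Markov's inequality and a union bound give $\mathbb P(\mu(A)^2>e\lambda)\le N^2e^{-k}$, and $8e<25$. ∎

### 2.3 Sparse recovery with a cascade

From now on, all stages equal $\Phi^*$.

**Theorem 3.** *There are universal constants $K_1,K_2$ such that, for all unitary $\Phi,\Psi$ and all integers $t\ge1$, the conditions*
$$L\ge K_1t\log^4N,\qquad m\ge K_2N\beta_t^2\,s\log^5N$$
*imply stable recovery of order $s$ with probability at least $1-2/N$.*

*Proof.* Apply Theorem 2 with $\epsilon=1/N$, so that $k\le4\log N$, and with blocks of length at least $t$. With probability at least $1-1/N$, we have $\mu(A)^2\le100\beta_t^2\log N$. Condition on the modulations and apply Theorem 1. ∎

A large coherence does not by itself prevent recovery, so the converse needs a separate argument. We show that a large modulus-coherence at a slightly later time forces a set of inputs to send almost all its energy to a small set of outputs.

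**Theorem 4.** *Let $\delta\in(0,1)$, $L'=2L\lceil2^{11}\delta^{-4}\log N\rceil$ and $\Psi=I$. If*
$$m\le\frac N{32}\min\{1,s\beta_{L'}^2\},$$
*then, with probability at least $1/2$, some $s$-sparse unit vector $\alpha$ satisfies $\|\tilde A\alpha\|\le\delta$.*

On this event, $\alpha$ and $-\alpha$ are both consistent with $y=0$ at noise level $\delta$. Every decoder makes an error of at least $1$ on one of them. For $\delta<1/E$, this rules out (2).

*Proof.* Put $M=P^L$, $h=\beta_{L'}^2$, $\kappa=2^{-11}\delta^4$ and $n=\lceil\kappa^{-1}\log N\rceil$.

*Step 1: a vector with small loss.* For some $i,j$, we have $h=\langle(M^{\mathsf T})^ne_i,M^ne_j\rangle$. So there are $B\in\{M,M^{\mathsf T}\}$ and an index $p$ with $\|B^ne_p\|^2\ge h\ge1/N$. The numbers $\|B^le_p\|^2$ start at $1$ and are non-increasing, and $(1-\kappa)^n\le1/N$. Hence one of the probability vectors $g=B^le_p$, $l<n$, satisfies
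$$\|g\|^2\ge h,\qquad\mathcal L(B,g)\le\kappa\|g\|^2.$$

*Step 2: a trapped set.* Let $\tau=\|g\|^2/4$, $u=(g-\tau)_+$ and $v=(Bg-\tau)_+$. Both $u$ and $v$ have at most $4/h$ non-zero entries. Also $\|u\|^2\ge\|g\|^2-2\tau=\|g\|^2/2$, and $\|v\|\le\|u\|$ because $0\le v\le Bu$. Since truncation is 1-Lipschitz,
$$\sum_{i,a}B_{ia}(v_i-u_a)^2\le\sum_{i,a}B_{ia}\big((Bg)_i-g_a\big)^2=\mathcal L(B,g)\le2\kappa\|u\|^2.$$
The Cauchy–Schwarz inequality then gives
$$\sum_{i,a}B_{ia}|v_i^2-u_a^2|\le\sqrt{8\kappa}\,\|u\|^2=\frac{\delta^2}{16}\|u\|^2.$$
Write both sides as integrals over $x>0$, using the level sets $I=\{a:u_a^2>x\}$ and $J=\{i:v_i^2>x\}$. For some $x$, the set $I$ is non-empty and
$$\Delta:=\sum_{i,a}B_{ia}|1_J(i)-1_I(a)|\le\frac{\delta^2}{16}|I|.$$
Double stochasticity gives $\big||I|-|J|\big|\le\Delta$. Therefore
$$\tfrac12|I|\le|J|\le2|I|,\qquad|I|,|J|\le4/h,\qquad\Delta\le\frac{\delta^2}8\min\{|I|,|J|\}.$$
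These conclusions are unchanged when $(B,I,J)$ is replaced by $(B^{\mathsf T},J,I)$, so we may assume $B=M$.

*Step 3: sampling.* Let $s'=\min\{s,|I|\}$. Choose $S\subset I$ of size $s'$ with $\sum_{a\in S}\sum_{i\notin J}M_{ia}\le s'\delta^2/8$. Let $X$ be the number of sampled rows with index in $J$. Let $Z$ be the squared norm of the submatrix of $\tilde A$ formed by the remaining rows and the columns in $S$. Since $\mathbb E|A_{ia}|^2=M_{ia}$ and $|J|\min\{1,sh\}\le4s'$,
$$\mathbb EX=m|J|/N\le s'/8,\qquad\mathbb EZ\le s'\delta^2/8.$$
By Markov's inequality, with probability at least $1/2$ we have both $X\le s'/2$ and $Z\le s'\delta^2/2$. The vectors supported on $S$ and annihilated by the sampled rows in $J$ then form a space of dimension at least $s'/2$. Over an orthonormal basis of this space, the values $\|\tilde A\alpha\|^2$ sum to at most $Z$. One of them is at most $\delta^2$. ∎

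### 2.4 Universal cascades

Consider a family of sensing bases indexed by $N\to\infty$. A quantity is *polylogarithmic* if it is $O(\log^aN)$ for a fixed $a$.

**Definition 1.** A length $L=L(N)$ is *universal* if there is a polylogarithmic $\ell$ such that, for all $\Psi$, $s$ and $m\ge\ell s$, stable recovery of order $s$ has probability at least $2/3$. An integer $t=t(N)$ is a *spreading time* if $N\beta_t^2$ is polylogarithmic.

**Corollary 1** (Cascade universality). *If $t$ is a spreading time, then every $L\ge K_1t\log^4N$ is universal. Conversely, if $L$ is universal, then $\lceil K_3L\log N\rceil$ is a spreading time, for a universal constant $K_3$.*

*Proof.* The first claim follows from Theorem 3. For the second, apply Theorem 4 with $s=1$, $m=\lceil\ell\rceil$ and a fixed $\delta<\min\{1,1/E\}$. Universality forces $N\beta_{L'}^2<32\lceil\ell\rceil$. ∎

The flat bases of [1] have spreading time $1$. More generally, if $P$ has second singular value $\sigma<1$, then $\beta_t^2\le1/N+\sigma^t$, so $O(\log^5N/(1-\sigma))$ stages suffice.

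### 2.5 Related work

Schemes with one modulation are analyzed in [1, 3, 4]. Repeated modulation with Fourier or Hadamard stages has been used to build restricted isometries [5] and unitary designs [6], and products of random two-coordinate rotations have been used for dimension reduction [7]. These works obtain stronger conclusions for specific transforms.

The identity $\mathbb EP_{V_L}=P_{U_L}\cdots P_{U_1}$ is well known. Averaged diffusion of quantum walks with time-dependent disorder is studied in [8], and mixing times for one particular stage, the quantized baker's map, in [9]. The closest work concerns optical networks of Haar-random two-mode gates [10, 11]. In [10], second and fourth moments of the entries are related to classical walks on an arbitrary network, and closeness to a Haar unitary is proved at a depth of order $N\log N$ times the mixing and meeting times. Theorem 2 allows arbitrary deterministic stages, controls moments of every order, and applies before the walk has mixed. We know of no earlier bound of this kind, nor of a converse such as Theorem 4.

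Several of our tools are borrowed. The matrix $T_U$ is the transition matrix of boson sampling [12]. The expression (7) is the Dirichlet form of the symmetric inclusion process. Its decomposition over $\xi$ and the induction through $R$ follow the spectral gap proof of Kim and Sau [13]. Lemma 4 is an inequality of Nash type, used as in [14]. Step 2 of Theorem 4 is Cheeger's level-set argument, with a truncation familiar from the spectral profile method [15]. Lemmas 2 and 3 are the steps that make these tools applicable to an arbitrary cascade.

## 3 Limits of the technique

Bound (1) holds for both kinds of modulation and involves no slowdown. We now show that neither property extends to cascades. In both examples, $\Psi=I$.

### 3.1 Rademacher modulations

Let $N=2^d$ with $d\ge2$, and index coordinates by binary words. Let $H$ apply the normalized $2\times2$ Hadamard matrix to the last bit, and let $\Pi$ rotate the bits cyclically. Take $\Phi^*=H\Pi H$.

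**Proposition 1.** *For this basis, $\beta_{d-1}^2=1/N$, so $O(\log^5N)$ Steinhaus stages are universal. With Rademacher modulations, for every $L$, we have $\tilde Ae_1=0$ with probability at least $1-4m/N$.*

*Proof.* Group the words into pairs that differ only in the last bit. The two words of a pair are sent by $\Pi$ into different pairs. So each entry of $H\Pi H$ has at most one non-zero summand, and $P=P_H\Pi P_H$. The matrix $P_H$ replaces the last bit by a uniform bit. Hence $P^{d-1}=P_H(\Pi P_H)^{d-1}$ replaces all $d$ bits, and its entries equal $1/N$.

If $C$ is a diagonal matrix of signs, then $HCH$ is a signed permutation matrix. Thus $V_L=HSHC_1$ for a signed permutation matrix $S$. Each column of $V_L$ has at most four non-zero entries, and $\Omega$ misses them with probability at least $1-4m/N$. ∎

The same device thus needs $O(s\log^5N)$ measurements with random phases, but order $N$ measurements with random signs, even for $s=1$.

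### 3.2 Necessity of a slowdown

Let $N=q^2$ with $q\ge4$. On $\mathbb C^q$, let $W$ apply the normalized Hadamard matrix to coordinates $2,3$ and fix the others. Let $X$ swap coordinates $1,2$ and apply the unitary Fourier transform to coordinates $3,\dots,q$. Take $\Phi^*$ to be the direct sum of $q$ copies of $U=WXW$.

**Proposition 2.** *For this basis, $\beta_t^2\le2^{-t/2}+t/(q-2)$ for all $t$. If $L$ is even and $(\pi L)^L\le q$, then $\mu(A)\ge1/2$ with probability at least $1-e^{-\sqrt q}$.*

*Proof.* The matrix $U$ exchanges $e_1$ and $(e_2+e_3)/\sqrt2$. We have $P_U=B+B'$, where $B$ equals $1/2$ at $(1,2),(1,3),(2,1),(3,1)$ and vanishes elsewhere, and the entries of $B'$ lie in $[0,1/(q-2)]$. The operator norm of $B$ is $2^{-1/2}$. In the expansion
$$P_U^t=B^t+\sum_{r=0}^{t-1}P_U^{t-1-r}B'B^r,$$
each term of the sum has entries at most $1/(q-2)$. This proves the first claim.

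Fix one copy of $U$. Suppose that the modulation at every even stage satisfies $|c_2-c_3|\le1/L$. Then each consecutive pair of stages maps $e_1$ to within $1/L$ of a unimodular multiple of $e_1$. After $L/2$ pairs, the first diagonal entry of this copy has magnitude at least $1/2$. The event has probability at least $(\pi L)^{-L/2}\ge q^{-1/2}$, independently for the $q$ copies. ∎

Take $L$ of order $\log N/\log\log N$. Then $\beta_L$ decays faster than any power of $\log N$, while $\mu(A)\ge1/2$ with high probability. So (1) with $\beta_L$ in place of $\beta$ is false, even with an extra polylogarithmic factor. Moreover, $\beta_t=O(1/\log N)$ already for $t=\lceil4\log_2\log N\rceil$. The number of blocks required for the coherence bound in Theorem 2 must therefore be at least of order $\log N/(\log\log N)^2$.

## 4 Application to Fresnel propagation

We now apply the results to a stage built from the linear chirp considered in [1]. We describe the model and then compute its modulus-coherence at every depth.

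### 4.1 Sensing model

Let $N$ be even and $1/N\le w\le1/2$. Put $\chi_p=e^{i\pi wp^2/N}$ for $-N/2\le p<N/2$, extended periodically. Let $\Phi^*$ be the circulant matrix with transfer function $\chi$. This is a discrete, periodic model of Fresnel propagation that spreads a point over about $wN$ pixels. The cascade describes $L$ random phase screens, each followed by one propagation step.

### 4.2 Recovery condition

**Lemma 5.** *For $t\ge2$, the quantity $N\beta_t^2$ lies between two universal positive multiples of $1+1/(w\sqrt t)$.*

*Proof.* By monotonicity, it suffices to treat even $t$. The matrix $P$ is circulant, and it is symmetric because $\chi$ is even. Its eigenvalues are $r_n=\frac1N\sum_p\chi_{p+n}\bar\chi_p$ for $-N/2<n\le N/2$. Since $P^t$ is positive semidefinite, its largest entry is on the diagonal. Thus $N\beta_t^2=\sum_nr_n^t$.

Each term of $r_n$ has argument at most $\pi w|n|$ in absolute value, so $r_n\ge1-(\pi wn)^2/2$. Hence $r_n^t\ge1/2$ for $|n|\le1/(\pi w\sqrt t)$, which gives the lower bound.

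For $1\le n\le N/2$, the sum defining $r_n$ splits into two geometric progressions. Their lengths are $N-n$ and $n$, and their ratios are $e^{2\pi iwn/N}$ and $e^{2\pi iw(n-N)/N}$. Each sum has magnitude at most $N/(2wn)$, so $|r_n|\le1/(wn)$.

If $wn\le2$, let $d=\lfloor N/4\rfloor\ge N/8$, and form $d$ disjoint pairs of terms at distance $d$ in the first progression. This gives
$$|r_n|\le1-\frac{2d}N\Big(1-\cos\frac{\pi wnd}N\Big)\le1-\frac{(wn)^2}{128}.$$
Therefore
$$\sum_nr_n^t\le1+2\sum_{n\ge1}e^{-t(wn)^2/128}+2\sum_{n>2/w}(wn)^{-t}\lesssim1+\frac1{w\sqrt t}.\qquad∎$$

**Corollary 2.** *There are universal constants $K,c>0$ such that the following holds for $L\ge K\log^4N$. For every $\Psi$, stable recovery of order $s$ has probability at least $1-2/N$ if*
$$m\ge Ks\Big(1+\frac{\log^2N}{w\sqrt L}\Big)\log^5N.$$
*For $\Psi=I$, it fails with probability at least $1/2$ if*
$$m\le c\min\Big\{N,\ s\Big(1+\frac1{w\sqrt{L\log N}}\Big)\Big\}.$$

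*Proof.* Insert Lemma 5 into Theorem 3 with $t=\lfloor L/(K_1\log^4N)\rfloor$, and into Theorem 4 with a fixed $\delta<\min\{1,1/E\}$. ∎

Up to logarithmic factors, the number of measurements is $\min\{N,\ s+s/(w\sqrt L)\}$, and universality is reached with $w^{-2}$ screens.

## 5 Conclusion

The modulus-coherence of [1] is the first step of a Markov chain, and this chain governs repeated spread spectrum for every sensing basis. With Steinhaus modulations, a cascade becomes universal when the chain has spread and not before, up to logarithmic factors in the number of stages. With Rademacher modulations it may never become universal.

We have not determined the optimal logarithmic factors. In the worst case, the slowdown needed for the coherence bound lies between $\log N/(\log\log N)^2$ and $\log^4N$.
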